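\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\argmin}{\mathop{\mathrm{arg\,min}{}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Expect}{\mathbb{E}}

\title{Bounding the Mistakes of Voted RDA\\ Using a Halfspace Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mistake bound of Xu, Gao, Xiao
and Regan for the voted regularized dual averaging (RDA) method.
The proof uses neither a regret bound nor convex duality.
At each mistake, the current predictor and the origin lie in a common
halfspace, and the distance to this halfspace controls the whole update.
We obtain the original bound, with the same constants and for general convex
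regularizers, at the original learning rate parameter and at every larger one.
We also show that the bound needs some condition on this parameter.
\end{abstract}

\section{Introduction}

An online classifier with many features is most useful when it is both
accurate and sparse. Xiao \cite{xiao} introduced the \emph{regularized dual
averaging} (RDA) method for such purposes, building on the dual averaging
method of Nesterov \cite{nesterov}.
Xu et al.\ \cite{xu} combined it with the \emph{voted perceptron} of Freund and
Schapire \cite{fs}, so that updates take place only after mistakes.
Their main theorem bounds the number of mistakes in terms of the hinge loss of
a comparison vector, its norm, and a quantity that they call the
\emph{relative strength of regularization}.

Their proof quotes Xiao's regret bound, which contains most of the work.
Shorter proofs of such regret bounds are now available.
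Orabona et al.\ \cite{occ} derive them from the duality between strong
convexity and smoothness.
McMahan \cite{mcmahan} and Orabona \cite[Chapter~7]{orabona} decompose the
regret of follow-the-regularized-leader (FTRL) into stability terms and
estimate each term; Siegel and Xu \cite{siegel} give a related direct argument.
The simplest earlier route to the theorem that we know is this FTRL analysis,
followed by the conversion of regret into mistakes.

In this paper, we prove the theorem without passing through regret.
As in Novikoff's analysis of the perceptron \cite{novikoff}, we bound a single
quantity from both sides. Here it is the minimum value of the RDA objective.
The idea of tracking this value, and of using the quadratic growth of the
objective around its minimizer, is taken from the dual averaging and FTRL
analyses above.
Our contribution is the following observation. An update involves two
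quadratic terms, one centered at the current predictor and one at the origin,
and \emph{neither center has a positive margin on the misclassified example}.
Both terms are therefore controlled by one distance, and the update reduces to
completing a square in one real variable.

\section{Online classification with a regularizer}
\label{sec:setting}

Let $(x_1,y_1),\ldots,(x_m,y_m)$ be examples in $\mathbb{R}^n\times\{+1,-1\}$
with $\|x_i\|\le R$, where $R>0$ and $\|\cdot\|$ is the Euclidean norm.
Repetitions are allowed, so several passes over a training set are covered.
A \emph{predictor} $w\in\mathbb{R}^n$ assigns the label $\sign(w^Tx)$ to $x$,
with ties broken in any way. Its \emph{hinge loss} on the $i$-th example is
\[
\ell_i(w)=\max\{0,\,1-y_iw^Tx_i\}.
\]

The regularization term is $\lambda\Psi(w)$, where $\lambda\ge0$ and
$\Psi:\mathbb{R}^n\to\mathbb{R}$ is convex and minimized at the
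origin.\footnote{In \cite{xu}, the weight $\lambda$ is absorbed into $\Psi$ in
the update rule and displayed separately in the mistake bound. We display it
throughout. For $\lambda>0$, our proof also applies to a closed convex $\Psi$
that takes the value $+\infty$, with all predictors restricted to its domain.}
The last condition is a hypothesis of the regret bound of \cite{xiao} on which
\cite{xu} relies, and Section~\ref{sec:examples} shows that it cannot be dropped.
Adding a constant to $\Psi$ affects neither the method nor the bound, so we take
\[
\Psi(w)\ge\Psi(0)=0 \qquad\text{for all } w.
\]

\section{The voted RDA update}
\label{sec:method}

Algorithm~\ref{alg:train} is the training phase of the method of \cite{xu}.
As in their analysis, the auxiliary function is $\frac12\|w\|^2$.
After $k$ mistakes, the method minimizes
\begin{equation}\label{eqn:F}
F_k(w)=s_k^Tw+k\lambda\Psi(w)+\frac{\beta_k}{2}\|w\|^2,
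\qquad \beta_k=\eta\sqrt{k},
\end{equation}
where $s_k=g_1+\cdots+g_k$ is the sum of the subgradients collected so far and
$\eta>0$ is the learning rate parameter.
Since $F_0$ is identically zero, $w_{k+1}$ minimizes $F_k$ for $k=0$ as well.
Voting has no effect on training, and we postpone it to
Section~\ref{sec:batch}.

\begin{algorithm}[h]
\caption{Training phase of voted RDA \cite{xu}}
\label{alg:train}
\begin{algorithmic}
\STATE $k\gets1$, ~$w_1\gets0$
\FOR{$i=1,\ldots,m$}
  \IF{$\sign(w_k^Tx_i)\neq y_i$}
    \STATE record $i(k)\gets i$ and choose $g_k\in\partial\ell_i(w_k)$
    \STATE $w_{k+1}\gets\argmin_w F_k(w)$
    \STATE $k\gets k+1$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the $k$-th mistake the margin $y_{i(k)}w_k^Tx_{i(k)}$ is at most zero, so
the only subgradient of the hinge loss is $g_k=-y_{i(k)}x_{i(k)}$. Hence
\begin{equation}\label{eqn:facts}
\|g_k\|\le R,\qquad g_k^Tw_k\ge0,\qquad
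g_k^Tu\le\ell_{i(k)}(u)-1\quad\text{for all }u.
\end{equation}

\section{Proof of the mistake bound}
\label{sec:bound}

Let $M\ge1$ be the number of mistakes. Following \cite{xu}, we define the total
loss of a vector $u$ and its relative strength of regularization by
\begin{equation}\label{eqn:defs}
L(u)=\sum_{k=1}^M\ell_{i(k)}(u),
\qquad
\Delta(u)=\Psi(u)-\frac1M\sum_{k=1}^M\Psi(w_k).
\end{equation}

The function $F_{k-1}$ is a convex function plus
$\frac{\beta_{k-1}}{2}\|\cdot\|^2$, and $w_k$ minimizes it. So for every $w$
and $0<\tau<1$,
\begin{align*}
0&\le\frac{F_{k-1}\bigl(w_k+\tau(w-w_k)\bigr)-F_{k-1}(w_k)}{\tau}\\
 &\le F_{k-1}(w)-F_{k-1}(w_k)-(1-\tau)\frac{\beta_{k-1}}{2}\|w-w_k\|^2 .
\end{align*}
Letting $\tau\to0$ gives the standard quadratic growth inequality
\begin{equation}\label{eqn:growth}
F_{k-1}(w)-F_{k-1}(w_k)\ge\frac{\beta_{k-1}}{2}\|w-w_k\|^2 .
\end{equation}

\begin{lemma}\label{lem:main}
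For every $\eta>0$,
\[
\min_w F_M(w)~\ge~\lambda\sum_{k=1}^M\Psi(w_k)-\frac{R^2}{\eta}\sqrt M .
\]
\end{lemma}

\begin{proof}
Fix $k\in\{1,\ldots,M\}$, write $w=w_{k+1}$, and let $d$ be the distance from
$w$ to the halfspace $\{v: g_k^Tv\ge0\}$.
By~(\ref{eqn:facts}), this set contains both $w_k$ and $0$, and $\|g_k\|\le R$.
Therefore
\[
\|w-w_k\|\ge d,\qquad \|w\|\ge d,\qquad g_k^Tw\ge-Rd .
\]
Now~(\ref{eqn:F}) and~(\ref{eqn:growth}) give
\begin{align}
F_k(w)-F_{k-1}(w_k)-\lambda\Psi(w)
&\ge\frac{\beta_{k-1}}{2}\|w-w_k\|^2
   +\frac{\beta_k-\beta_{k-1}}{2}\|w\|^2+g_k^Tw \label{eqn:step}\\
&\ge\frac{\beta_k}{2}d^2-Rd~\ge~-\frac{R^2}{2\beta_k}. \nonumber
\end{align}
Sum over $k$. The differences $F_k(w_{k+1})-F_{k-1}(w_k)$ telescope to
$\min F_M$. The claim follows because $\sum_{k=1}^Mk^{-1/2}\le2\sqrt M$ and
$\Psi(w_{M+1})\ge\Psi(w_1)$.
\end{proof}

To bound the minimum from above, suppose that $\eta\|u\|\ge\sqrt2R$ and put
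$t=\sqrt2R/(\eta\|u\|)\in(0,1]$. (The choice of $\eta$ in \cite{xu} is the case
$t=1$.) We have $s_M^Tu\le L(u)-M$ by~(\ref{eqn:facts}), and
$\Psi(tu)\le t\Psi(u)$ by convexity. With Lemma~\ref{lem:main} and $\Psi\ge0$,
this gives
\[
t\lambda\sum_{k=1}^M\Psi(w_k)-\frac{R^2}{\eta}\sqrt M
\le F_M(tu)
\le t\bigl(L(u)-M+M\lambda\Psi(u)\bigr)+\frac{R^2}{\eta}\sqrt M .
\]
Dividing by $t$ and rearranging, we obtain
\begin{equation}\label{eqn:key}
\bigl(1-\lambda\Delta(u)\bigr)M~\le~L(u)+\sqrt2R\|u\|\sqrt M .
\end{equation}
If $\lambda=0$, the restriction $t\le1$ is not used, so~(\ref{eqn:key}) holds for
every $\eta>0$ and every $u\ne0$. It then holds for $u=0$ too, since $L(0)=M$.

It remains to solve~(\ref{eqn:key}) for $M$. Write $a=1-\lambda\Delta(u)$ and
$b=\sqrt2R\|u\|$, and assume $a>0$.

\subsection{The separable case}

If $y_iu^Tx_i\ge1$ for all $i$, then $L(u)=0$, and~(\ref{eqn:key}) says that
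$\sqrt M\le b/a$.

\subsection{The inseparable case}

In general, either $\sqrt M\le b/a$, or~(\ref{eqn:key}) gives
\[
\Bigl(\sqrt M-\frac ba\Bigr)^2\le\sqrt M\Bigl(\sqrt M-\frac ba\Bigr)
\le\frac{L(u)}{a}.
\]
In both cases $\sqrt M\le\sqrt{L(u)/a}+b/a$. We have proved the following.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let Algorithm~\ref{alg:train} make
$M\ge1$ mistakes. Let $u$ be any vector with $\lambda\Delta(u)<1$, and if
$\lambda>0$, assume that $\eta\|u\|\ge\sqrt2R$. Then
\begin{equation}\label{eqn:bound}
M~\le~\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}
+\frac{\sqrt2R\|u\|}{1-\lambda\Delta(u)}\right)^2 .
\end{equation}
If moreover $y_iu^Tx_i\ge1$ for all $i$, then, with margin $\gamma=1/\|u\|$,
\[
M~\le~\frac{2}{(1-\lambda\Delta(u))^2}\left(\frac R\gamma\right)^2 .
\]
\end{theorem}

This contains Theorem~1 of \cite{xu}. The value $\eta=\sqrt2R/\|u\|$ is fixed in
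the derivation of that theorem, although its statement does not repeat it.
Section~\ref{sec:examples} shows that the statement is false if $\eta$ and $u$
are left unrelated.

Xu et al.\ remark that~(\ref{eqn:bound}) extends to other convex upper bounds on
the 0-1 loss, with $R$ replaced by a bound $G$ on the norms $\|g_k\|$ and with
$\eta=\sqrt2G/\|u\|$.
For completeness, we recover this from~(\ref{eqn:step}), which holds for any
loss; here the argument is the usual one.
Use $g_k^Tw\ge g_k^Tw_k-G\|w-w_k\|$, discard the middle term of~(\ref{eqn:step})
when $k\ge2$, and recall that $w_1=0$ when $k=1$.
The right side of~(\ref{eqn:step}) is then at least
$g_k^Tw_k-G^2/(2\beta_{\max\{1,k-1\}})$.
Summing as before, with $1+\sum_{k=1}^{M-1}k^{-1/2}\le2\sqrt M$ and
$\min F_M\le F_M(u)$, we get
\[
\sum_{k=1}^Mg_k^T(w_k-u)\le M\lambda\Delta(u)+\sqrt2G\|u\|\sqrt M .
\]
By convexity and $\ell_{i(k)}(w_k)\ge1$, the left side is at least $M-L(u)$.
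This is~(\ref{eqn:key}) with $G$ in place of $R$.

\section{From online to batch}
\label{sec:batch}

The generalization bound of \cite{xu} follows, for the same range of $u$, by the
leave-one-out conversion of Helmbold and Warmuth \cite{hw} as used in \cite{fs}.
The \emph{voted classifier} takes the majority of the $m+1$ labels assigned by the
predictors held after $0,1,\ldots,m$ training examples.

\begin{corollary}
Let $m+1$ examples be drawn i.i.d., with $\|x_i\|\le R$, and fix the value of
$\sign(0)$. For the run of Algorithm~\ref{alg:train} on all of them, let $B$ be
the infimum of the right side of~(\ref{eqn:bound}) over the vectors $u$ allowed in
Theorem~\ref{thm:main}, with $B=0$ if there is no mistake.
The voted classifier trained on the first $m$ examples errs on the last with
probability at most $2\,\Expect[B]/(m+1)$.
\end{corollary}

\begin{proof}
The predictor held after $r$ examples is as likely to err on example $m+1$ as on
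example $r+1$. So the expected number of wrong votes is
$\Expect[M]\le\Expect[B]$. The majority errs only if at least $(m+1)/2$ votes are
wrong, and Markov's inequality applies.
\end{proof}

\section{Examples on the hypotheses}
\label{sec:examples}

In the following examples $R=1$ and $\sign(0)=+1$.

\medskip\noindent\textbf{The Learning Rate Parameter}

Take $n=2$, $\Psi(w)=\|w\|_1$, $\lambda=1/2$, and the examples $(-e_1,-1)$ and
$(-e_2,-1)$, where $e_1,e_2$ are the coordinate vectors.
Then $w_2=e_1/(2\eta)$ and $M=2$.
The vector $u=(1,1)$ has $L(u)=0$ and $1-\lambda\Delta(u)=1/(8\eta)$.
The right side of~(\ref{eqn:bound}) is $256\eta^2$, which equals $1$ at
$\eta=1/16$.
For $u=0$, the right side is $2/(1+1/(8\eta))$, which is less than $2$ for every
$\eta$. Thus no value of $\eta$ makes~(\ref{eqn:bound}) valid for all $u$ with
$\lambda\Delta(u)<1$.

\medskip\noindent\textbf{The Minimizer of the Regularizer}

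Take $n=1$, $\Psi(w)=|w-1|$, $\lambda=1$, and the single example $(-1,-1)$.
Then $M=1$. For $u=1$ we have $L(u)=0$ and $\Delta(u)=-1$, so the right side
of~(\ref{eqn:bound}) is $1/2$ for every $\eta$.
Thus the bound can fail when $\Psi$ is not minimized at the origin.

\medskip\noindent\textbf{Mistakes vs Regret}

The proof of Lemma~\ref{lem:main} charges $R^2/(2\beta_k)$ to the $k$-th update.
Regret analyses of dual averaging charge $R^2/(2\beta_{k-1})$, the
``off-by-one'' discussed by McMahan \cite{mcmahan}.
For regret, the smaller charge is not valid, even if every round is a mistake.
Take $n=1$, $\lambda=0$, and the examples $(-1,-1)$ and $(-1,+1)$.
Both are misclassified, and $w_2=1/\eta$. The regret against $u=0$ is
\[
\ell_1(w_1)+\ell_2(w_2)-L(0)=\frac1\eta>\frac{1}{2\beta_1}+\frac{1}{2\beta_2}.
\]
Regret must account for the size of each negative margin, which a count of
mistakes can ignore.

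\section{Conclusion and Discussions}

We derived the mistake bound of voted RDA from one telescoping inequality and one
evaluation of the objective.
The proofs based on \cite{xiao} or \cite{occ} need conjugate functions and the
theorem that their gradients are Lipschitz; ours needs neither.
The FTRL route linearizes the losses, decomposes the regret, estimates the
stability terms, and finally compares the learner's loss with its number of
mistakes. Because of the off-by-one, it also needs an artificial $\beta_0>0$ or a
separate treatment of the first round.
In the proof of Theorem~\ref{thm:main}, the learner's loss never appears, all
rounds are treated alike, and the stability estimate is replaced by the fact that
$w_k$ and $0$ lie in the same halfspace.

The remaining steps are standard. Shifting the index of $\Psi$ by means of
$\Psi(w_1)=\min\Psi$ is as in Xiao \cite{xiao}. Exploiting a free scale factor
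and solving a quadratic inequality in $\sqrt M$ are familiar from the analysis of
the perceptron; see Shalev-Shwartz \cite{ss} and Mohri and Rostamizadeh \cite{mr}.

\end{document}
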